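# The Cost of Gross Errors to the Uncorrupted Tasks in Multi-task Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-task regression with $n$ samples, $p$ features, $q$ tasks, $S$ relevant features and $s$ gross errors in the responses. We ask how well one can estimate the tasks that receive no gross error. Let $L=S\log(ep/S)$, let the design and the noise be Gaussian, and let $n\ge C(L+\log q)$. When the gross errors may depend on the noise, the minimax squared error on these tasks is of order
$$\frac{\sigma^2}{n}\Big\{Sq+L+L\sqrt{\min\big(q,\ s/\sqrt{nL}\big)}\Big\},$$
provided that $p\le n$, or $p\ge S^3$, or $S\le n^{0.99}$. The upper bound needs neither this proviso nor a bound on the signal. The last term disappears when the gross errors are independent of the noise. We give polynomial-time estimators that attain the optimal rate in the independent case, and in the dependent case when $s\ge q\sqrt{nL}$.

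## 1 Introduction

In high-dimensional regression, much of the estimation error comes from searching for the relevant features. Multi-task learning shares this cost. If $q$ tasks use the same $S$ features out of $p$, their total squared error is of order $\sigma^2(Sq+L)/n$, where $L=S\log(ep/S)$ (Lounici et al., 2011). Solving the tasks separately costs $\sigma^2qL/n$.

Xu and Leng (2012) studied this problem when $s$ entries of the response matrix carry gross errors, placed anywhere. Assuming that the noiseless responses are bounded by $\tau$, they obtained a squared error of order
$$\frac{\sigma^2}{n}\{Sq+S\log(pn)+s\log(nq)\}+s\tau^2. \tag{1}$$
(Their Theorem 2 prints the last term without the factor $s$, which their proof produces.) They left open how to relax the bound $\tau$.

Their model allows $s\ge n$, as in all of their simulations. A whole task can then be erased, and without $\tau$ no bound on the total error is possible. An extension of (1) must therefore give up on some tasks, but it should at least cover those that the gross errors leave untouched. One might hope that these keep the rate $\sigma^2(Sq+L)/n$.

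We show that this is impossible for Gaussian designs when the gross errors may depend on the noise. Outside one corner of the parameter range, we also determine the loss up to constants. With $s$ errors an adversary can forge about $k=\min(q,s/\sqrt{nL})$ tasks, and the search cost $L$ must then be paid about $1+\sqrt k$ times.

The lower bound places tasks on the edges of a complete graph, and candidate supports on its vertices. We build responses for which the star of every vertex looks like an uncorrupted data set. Each edge must be resolved against one of its endpoints, so some star loses about half of its edges. A graph with $k$ edges has stars of size about $\sqrt k$.

We now turn to related work. For a single response and Gaussian designs, Nguyen and Tran (2013) and Dalalyan and Thompson (2019) obtain bounds free of $\tau$ when $s$ is small compared with $n$. Wei et al. (2015) study noiseless recovery with several responses. Gong et al. (2012) combine shared features with outlier tasks. The error on inlier tasks has been analyzed when the tasks are close to a common vector or subspace (Duan & Wang, 2023; Tian et al., 2023; Huang et al., 2025). Tian et al. (2026) allow adaptively contaminated tasks, and obtain rates that match up to logarithms for tasks that are close to one another. To our knowledge, none of these works determines what contamination does to the cost of finding a shared support.

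The closest argument is that of Steinhardt (2017) for semi-random planted clique. There, each vertex is placed in two equally plausible cliques, and the upper bound uses the fact that plausible cliques overlap little. We follow both ideas. What is new is the construction of the required couplings for regression, and a duality argument that handles an entrywise budget without losing logarithms. A gap between adaptive and oblivious contamination is also known in mean testing (Canonne et al., 2023).

**Notations:** The $t$-th column of a matrix $\Theta$ is $\Theta_t$. For a vector $z$, $z_A$ sets the entries outside $A$ to zero, and $\|z\|$ is the Euclidean norm. The number of non-zero entries is $\|\cdot\|_0$. We write TV and KL for total variation and Kullback–Leibler divergence. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Problem Formulation and the Main Results

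We observe $X\in\mathbb R^{n\times p}$ and
$$Y=X\Theta^*+W+G^*\in\mathbb R^{n\times q}.$$
The matrix $G^*$ is produced by an *adversary*, that is, a possibly randomized function of $(\Theta^*,X,W)$. The deterministic Theorem 1 of Xu and Leng also allows such dependence. Define
$$s_t=\|G^*_t\|_0,\qquad U=\{t:s_t=0\},\qquad \mathrm{err}(T)=\sum_{t\in T}\|\hat\Theta_t-\Theta^*_t\|^2 .$$
The tasks in $U$ are called *untouched*. The estimator does not know $U$. For $1\le S\le p$ and $s\ge0$, set
$$\ell=\log(ep/S),\qquad L=S\ell,\qquad k=\min\{q,\ s/\sqrt{nL}\}.$$
Below, $c_0$, $c_1$ and $\delta$ are sufficiently small universal constants.

**Condition 1.** $\Theta^*$ has at most $S$ non-zero rows, and $W$ has i.i.d. $\mathcal N(0,\sigma^2/n)$ entries.

**Condition 2.** $X$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $W$. Moreover, $\|G^*\|_0\le s$ and $L+\log q\le c_0n$.

### Main results

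Let $L_0=L$ if $p\ge S^3$, and $L_0=S\log(e\min(p,n)/S)$ otherwise.

**Theorem 1.** *Under Conditions 1 and 2, for every estimator there exist $\Theta^*$ and an adversary that touches at most $k$ tasks such that, with probability at least $0.15$,*
$$\mathrm{err}(U)\ge c\,\frac{\sigma^2}{n}\big\{Sq+L+L_0\sqrt k\big\}.$$

**Theorem 2.** *Under Conditions 1 and 2, there is an estimator, depending on $(S,s,\sigma)$, such that with probability at least $1-e^{-5L}$, for all $T\subseteq\{t:s_t\le c_1n\}$,*
$$\mathrm{err}(T)\le C\,\frac{\sigma^2}{n}\Big\{Sq+L+L\sqrt k+\sum_{t\in T}\frac{s_t^2}{n}\Big\}.$$

If $p\le n$ or $p\ge S^3$, then $L_0=L$. If $n<p<S^3$ and $S\le n^{0.99}$, then $L_0\ge L/200$. In all these cases, taking $T=U$ identifies the minimax $0.99$-quantile of $\mathrm{err}(U)$ up to constants.

Theorem 2 involves no $\tau$ and leaves out at most $s/(c_1n)$ tasks. When none is left out, its bound is at most $C\sigma^2(Sq+L+s)/n$, which improves on (1). The term $L_0\sqrt k$ in Theorem 1 does not come from large signals. The instance that produces it has $\|X\Theta^*\|_\infty\le2\sigma\sqrt{\log(n)/n}$ with probability at least $1-2/n$.

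Our last result concerns tractable estimators and fixed designs.

**Condition 3.** $X$ is fixed, and $\big|\|Xu\|^2-\|u\|^2\big|\le\delta\|u\|^2$ whenever $\|u\|_0\le3S$.

**Theorem 3.** *Under Conditions 1 and 3, the polynomial-time estimators of Section 3 satisfy the following, whatever the value of $\|G^*\|_0$.*

*(a) If at most $k_0$ tasks are touched, then with probability at least $1-e^{-5L}$ Estimator A has*
$$\mathrm{err}(U)\le C\frac{\sigma^2}{n}\big\{Sq+L+L\sqrt{k_0}\big\}.$$

*(b) If each $W_t$ is independent of $(Y_1,\dots,Y_{t-1})$, then Estimator B has*
$$\mathbb E\,\mathrm{err}(U)\le C\frac{\sigma^2}{n}\{Sq+L\}.$$

The design of Condition 2 satisfies Condition 3 with probability at least $1-2e^{-cn}$ (Baraniuk et al., 2008). Hence, when $L_0\asymp L$, Theorem 1 with $s=k_0\sqrt{nL}$ shows that (a) is optimal for this design. In particular, Estimator A with $k_0=q$ is minimax on $U$ when $s\ge q\sqrt{nL}$.

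Part (b) covers every fixed $G^*$, and also errors that depend only on the noise of their own task. So the factor $\sqrt k$ is caused by errors in one task that depend on the noise in another.

**Example 1.** Under Conditions 1 and 2, take $p\ge S^3$ and $s=q\sqrt{nL}$, so that a fraction $\sqrt{L/n}$ of the entries may be corrupted. For $q\asymp\ell$, the error on $U$, in units of $\sigma^2S/n$, is of order

- $\ell$ when $G^*$ is fixed;
- $\ell^{3/2}$ when $G^*$ may depend on the noise;
- $\ell^2$ when the tasks are solved separately.

The known-support rate $\sigma^2Sq/n$ needs $q\gtrsim\ell$ tasks in the first case, and $q\gtrsim\ell^2$ in the second.

## 3 Tractable Estimators

From here on we multiply $Y$ by $\sqrt n/\sigma$, so that the noise has unit variance.

Both estimators are variants of iterative hard thresholding (Blumensath & Davies, 2009) in which feature $j$ has a price $h_j\ge0$. Let
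$$V(z,h)=\max_{|A|\le S}\sum_{j\in A}(z_j^2-32h_j),$$
and let $D(z,h)=z_A$ for a maximizing $A$. Both are computed by sorting.

**Estimator A.** Put $H=\lceil\ell\rceil$ and $\lambda=100\ell\sqrt{1+k_0}$. Start from $\Theta=0$, and repeat the following $\lceil\log_2(2+\|X^\top Y\|_F^2)\rceil$ times.

1. Set $Z=\Theta+X^\top(Y-X\Theta)$.
2. For $h\in\{0,\dots,H\}^p$, let
$$\Phi(h)=\sum_tV(Z_t,h)-\sum_j\big(\lambda\mathbf 1\{h_j<H\}+32qe^{-h_j}\big).$$
Starting from $h\equiv H$, change one coordinate at a time for as long as some change increases $\Phi$ by more than $1/p$.
3. Set $\Theta_t=D(Z_t,h)$ for every $t$.

Step 2 is a local search of the kind used for facility location. It stops within $32HSqp$ changes, since $\Phi$ can increase by at most $32HSq$.

**Estimator B.** Start from weights $\gamma^1_j=S/p$. For $t=1,\dots,q$, do the following.

1. Put $h^t_j=\log(1/\gamma^t_j)$. Starting from $\theta=0$, apply $\theta\leftarrow D(\theta+X^\top(Y_t-X\theta),h^t)$ a total of $\lceil\log_2(2+\|X^\top Y_t\|^2)\rceil$ times. Call the result $\hat\Theta_t$.
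2. Set $z=\hat\Theta_t+X^\top(Y_t-X\hat\Theta_t)$ and $\tilde\gamma_j=\min(1,\gamma_j^te^{z_j^2/16-\eta})$, where $\eta\ge0$ is the smallest number for which $\sum_j\tilde\gamma_j\le3S$.
3. Set $\gamma^{t+1}=(\gamma^t+\tilde\gamma)/2$.

The last step adapts the Soft-Bayes update of Orseau et al. (2017).

## 4 Conclusion

Under a Gaussian design, the bound on the signal in Xu and Leng (2012) can be removed for all tasks that are not heavily corrupted. When the gross errors may depend on the noise, even the untouched tasks lose part of the benefit of sharing a support.

Two gaps remain. When $n<p<S^3$ and $S>n^{0.99}$, the last term of our lower bound has $\log(en/S)$ in place of $\log(ep/S)$. Also, the estimator of Theorem 2 is not efficient, and we do not know whether its dependence on $s$ is attainable in polynomial time when $s\ll q\sqrt{nL}$.

## 5 Proof of Theorem 1

We first reduce the lower bound to a coupling in which one response vector is explained equally well by two independent parameters. We then construct such couplings and assemble the bound.

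### 5.1 Tasks on a complete graph

We use Marton's (1986) inequality: a product law $P$ on $\mathbb R^n$ and any law $Q$ can be coupled so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(Q\|P)/2}$.

**Lemma 1.** *Let $m\ge1$ be an integer with $100m^2\le k$. Let $\theta,\theta'$ be i.i.d. from a law $\Pi$ on finitely many $S$-sparse vectors, independently of $X$. Suppose there are laws $Q_{\theta\theta'}=Q_{\theta'\theta}$ on $\mathbb R^n$, depending on $X$, such that*

*(i) $\mathbb P(\|\theta-\theta'\|^2\ge4\rho)\ge0.99$;*

*(ii) $\mathbb E\,\mathrm{TV}\big(\mathbb E_{\theta'}Q_{\theta\theta'},\,\mathcal N(X\theta,I)\big)\le1/(100m)$;*

*(iii) $\mathbb E\,\mathrm{KL}\big(Q_{\theta\theta'}\,\|\,\mathcal N(0,I)\big)\le2L$.*

*Then for every estimator there exist $\Theta^*$ and an adversary, changing at most $s$ entries in at most $k$ tasks, such that $\mathbb P(\mathrm{err}(U)\ge m\rho/4)\ge0.3$.*

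*Proof.* Label $\binom{m+1}2\le k$ of the tasks by the edges $uv$ of the complete graph on $\{0,\dots,m\}$. Define a reference law $\mathbb Q$ as follows. Draw $X$, draw $\theta_0,\dots,\theta_m$ independently from $\Pi$, and then draw $Y_{uv}\sim Q_{\theta_u\theta_v}$ independently. The remaining tasks are pure noise.

Let $K_v$ count the edges $uv$ with $\|\hat\Theta_{uv}-\theta_v\|^2\ge\rho$. An edge with $\|\theta_u-\theta_v\|^2\ge4\rho$ is counted at one or both of its endpoints. By (i), some $v$ has $\mathbb E_{\mathbb Q}K_v\ge0.495m$. Since $K_v\le m$, this gives $\mathbb Q(K_v\ge m/4)\ge0.32$.

Fix this $v$ and draw $\theta_v\sim\Pi$. Let $\Theta^*$ have column $\theta_v$ on the star of $v$, and zero columns elsewhere. The adversary proceeds in three steps.

1. It draws $(\theta_u)_{u\ne v}$ from their conditional law under $\mathbb Q$, given $X$, $\theta_v$ and the responses on the star.
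2. On each edge $uu'$ outside the star, it uses Marton's coupling to turn $W_{uu'}$ into a sample from $Q_{\theta_u\theta_{u'}}$.
3. If this would change more than $s$ entries in total, it changes nothing.

The star is always untouched. Suppose first that the star responses had their law under $\mathbb Q$. Steps 1 and 2 would then reproduce $\mathbb Q$ exactly. By (iii) and Jensen's inequality, they would change at most $m^2\sqrt{nL}\le s/100$ entries on average. So Step 3 would intervene with probability at most $0.01$.

Given $(X,\theta_v)$, the $m$ star responses are i.i.d. from $\mathbb E_{\theta'}Q_{\theta_v\theta'}$ under $\mathbb Q$, and i.i.d. from $\mathcal N(X\theta_v,I)$ in the model. By (ii), the difference changes probabilities by at most $0.01$. Thus $K_v\ge m/4$ with probability at least $0.3$. The same then holds for some fixed value of $\theta_v$. □

### 5.2 Symmetric couplings

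Let $M=\lfloor p/S\rfloor$ if $p\ge S^3$, and $M=\lfloor\min(p,n)/S\rfloor$ otherwise. Split the first $SM$ features into $S$ blocks of size $M$, and put $a^2=(\log M)/8$. Under $\Pi$, one coordinate is chosen uniformly and independently in each block and set to $a/3$. All other coordinates are zero.

**Lemma 2.** *If $M\ge6$, there are symmetric laws $Q_{\theta\theta'}$ that satisfy (iii), and for which the left side of (ii) is at most $M^{-1/8}$.*

*Proof. The case $p\ge S^3$.* We use soft covering (Wyner, 1975), with a second moment calculation of the kind used in sparse detection (Ingster et al., 2010). Let $\alpha=\|\theta\|^2/n\le1/2$, and define
$$Q_{\theta\theta'}=\mathcal N\big(X\theta+X\theta',(1-\alpha)I\big).$$
Its expected divergence from $\mathcal N(0,I)$ is
$$\tfrac12\mathbb E\|\theta+\theta'\|^2+\tfrac n2\big(-\alpha-\log(1-\alpha)\big)\le3n\alpha\le2L.$$
After a translation by $X\theta$, the distance in (ii) is the distance between $P_X=\mathbb E_{\theta'}\mathcal N(X\theta',(1-\alpha)I)$ and $\mathcal N(0,I)$.

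To compute the $\chi^2$ divergence, fix $\theta,\theta'$ and put $x=\langle\theta,\theta'\rangle/n\in[0,1/2]$. The pairs $((X\theta)_i,(X\theta')_i)$ are independent centered Gaussians with variances $\alpha$ and covariance $x$. Writing $\varphi_v$ for the $\mathcal N(0,v)$ density, we get
$$\mathbb E_X\big[\varphi_{1-\alpha}(y-(X\theta)_i)\,\varphi_{1-\alpha}(y-(X\theta')_i)\big]=\frac{e^{-y^2/(1+x)}}{2\pi\sqrt{1-x^2}}.$$
Dividing by $\varphi_1(y)$ and integrating over $y$ gives $1/(1-x)$. Therefore
$$1+\mathbb E\chi^2\big(P_X\|\mathcal N(0,I)\big)=\mathbb E(1-x)^{-n}\le\mathbb Ee^{2\langle\theta,\theta'\rangle}=\Big(1+\frac{M^{1/36}-1}{M}\Big)^S\le e^{M^{-1/4}},$$
where we used $S\le\sqrt M$. The claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

*The case $p<S^3$.* We first build an exact coupling for one block. Consider the model $z=ae_j+\zeta$, with $j$ uniform on $\{1,\dots,M\}$ and $\zeta\sim\mathcal N(0,I_M)$. Its posterior is $\pi_z(i)\propto e^{az_i}$.

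Draw $z$ from its marginal law. Lay arcs of lengths $\pi_z(1),\dots,\pi_z(M)$ around a circle of length one, in uniformly random order. Let $j$ and $j'$ be the labels of a uniform point and of its antipode. Then $(j,z)$ and $(j',z)$ both follow the model. The joint law is invariant under swapping $j$ with $j'$, and under permuting the labels. Also,
$$\mathbb P(j=j')=\mathbb E\big(2\max_i\pi_z(i)-1\big)_+\le\mathbb P\big(\pi_z(j)>1/2\big).$$
Let $\bar\zeta$ be the average of $\zeta_i$ over $i\ne j$. By Jensen's inequality, $\pi_z(j)>1/2$ implies
$$a(\zeta_j-\bar\zeta)>\log(M-1)-a^2\ge\tfrac34\log M.$$
The variable $\zeta_j-\bar\zeta$ is a centered Gaussian with variance at most 2. Hence $\mathbb P(j=j')\le M^{-9/8}\le1/M$.

Now toss an independent coin, and on heads replace $j'$ by $j$. Choose its bias so that $\mathbb P(j=j')=1/M$. The laws of $(j,z)$ and $(j',z)$ and both symmetries are preserved. By permutation invariance, $(j,j')$ is now uniform on all $M^2$ pairs. So $j$ and $j'$ are independent.

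Doing this independently in each block yields independent $\theta,\theta'\sim\Pi$ and a vector $z\in\mathbb R^{SM}$. Let $X_0$ consist of the first $SM\le n$ columns of $X$. Its operator norm is at most 3 with probability at least $1-e^{-n/2}$ (Davidson & Szarek, 2001). Off this event, take $Q_{\theta\theta'}=\mathcal N(0,I)$. On it, let $Q_{\theta\theta'}$ be the conditional law, given $(\theta,\theta')$, of
$$y=\tfrac13X_0z+\big(I-\tfrac19X_0X_0^\top\big)^{1/2}\zeta',$$
where $\zeta'\sim\mathcal N(0,I_n)$ is independent of the rest.

On this event $\mathbb E_{\theta'}Q_{\theta\theta'}=\mathcal N(X\theta,I)$ exactly. So the left side of (ii) is at most $e^{-n/2}\le M^{-1/8}$. The same identity gives $Q_{\theta\theta'}\le M^S\,\mathcal N(X\theta,I)$ as measures. The left side of (iii) is therefore at most $S\log M+\frac12\mathbb E\|X\theta\|^2\le2L$. □

### 5.3 Proof of the theorem

*Proof of Theorem 1.* The bound $c(Sq+L)$ holds with $G^*=0$, by a standard argument. The dense and sparse Varshamov–Gilbert lemmas give $J\ge\max(2,e^{c(Sq+L)})$ matrices with at most $S$ non-zero rows, unit Frobenius norm and pairwise distances at least $c$. Multiply them by $\frac12\sqrt{\log J}$. The pairwise divergences $\frac12\|\Theta-\Theta'\|_F^2$ are then at most $\frac12\log J$. Birgé's lemma bounds the worst-case probability of identifying the right matrix by
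$$\max\Big\{\frac{2e}{2e+1},\ \frac{\max\mathrm{KL}}{\log J}\Big\}<0.85.$$
See Massart (2007) for these lemmas.

It remains to obtain the bound $cL_0\sqrt k$. Let $M_0$ be a large constant. If $M<M_0$, or $\log M\le\sqrt q$, or $k<100$, then $L_0\sqrt k\le C(Sq+L)$ and we are done.

Otherwise take $m=\lfloor\sqrt k/10\rfloor\le\log M$. For $M_0$ large, Lemma 2 gives (ii) and (iii). By Markov's inequality, $\theta$ and $\theta'$ differ in at least $S/2$ blocks with probability at least $1-2/M$. So (i) holds with $\rho=Sa^2/36\ge cL_0$, and Lemma 1 completes the proof. □

## 6 Proof of Theorem 2

We consider all pairs $(\Theta,G)$ that leave a residual resembling noise. We first compare two such pairs, and then show by duality that one estimate is close to all of them. In this section,
$$m=2+\sqrt k,\qquad L'=L+\log q,\qquad\phi(x)=\min(x^2,mx).$$
The set $B$ ranges over unions of two $S$-subsets of the features. There are at most $e^{2L}$ such sets.

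### 6.1 Typical noise

Let $\psi$ clip its argument to $[-3,3]$, and set $\mathrm{sgn}(0)=1$. As in regression depth (Gao, 2020), we use the design only through signs:
$$\zeta_B(w)=\sup_{\mathrm{supp}(u)\subseteq B}\frac1{\sqrt n}\Big|\sum_i\mathrm{sgn}((Xu)_i)\,\psi(w_i)\Big|,\qquad \nu_B(w)=\frac{(\zeta_B(w)-C_0\sqrt S)_+^2}{18}.$$
Call a matrix $W$ *typical* if each column has at least $0.9n$ entries in $[-2,2]$ and, for every $B$,
$$\max_t\nu_B(W_t)\le9L',\qquad\sum_t\phi(\nu_B(W_t))\le16q+18mL. \tag{2}$$
Call $X$ *spread* if, for every $2S$-sparse $u$, at least $n/2$ entries of $Xu$ have magnitude at least $\|u\|/(2\sqrt n)$.

**Lemma 3.** *For a suitable universal $C_0$, with probability at least $1-e^{-5L}$, $X$ is spread and $W$ is typical.*

*Proof.* For a class of VC dimension $d$, the expected suprema of the Rademacher sum and of the centered empirical sum are at most $C\sqrt{nd}$ (Boucheron et al., 2013, Chapter 13).

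For fixed $B$, the sets $\{x:|x^\top u|\ge1/2\}$ with $\mathrm{supp}(u)\subseteq B$ have VC dimension at most $CS$. Also, $\mathbb P(|\mathcal N(0,1)|\ge1/2)>0.61$. By the bounded differences inequality and a union bound, $X$ fails to be spread with probability at most $e^{2L-n/50}$. By Hoeffding's inequality, the requirement on entries in $[-2,2]$ fails with probability at most $qe^{-n/200}$.

Now condition on $X$. The variables $\psi(W_{it})$ are symmetric and bounded, and the sign patterns in $\zeta_B$ have VC dimension at most $2S$. By contraction, $\mathbb E\zeta_B(W_t)\le C_0\sqrt S$. Bounded differences then gives $\mathbb P(\nu>x)\le e^{-x}$ for $\nu=\nu_B(W_t)$. Consequently,
$$\mathbb Ee^{\phi(\nu)/(2m)}\le1+\frac{\mathbb E\,\nu^2e^{\nu/2}}{2m}\le1+\frac8m.$$
The columns of $W$ are independent. Union bounds and Markov's inequality thus show that each part of (2) fails with probability at most $e^{-7L}$. For small $c_0$, the total failure probability is at most $4e^{-7L}\le e^{-5L}$. □

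### 6.2 Comparing two explanations

An *explanation* is a pair $(\Theta,G)$ such that $\Theta$ has at most $S$ non-zero rows, $\|G\|_0\le s$, and $Y-X\Theta-G$ is typical. For an explanation we write $s_t=\|G_t\|_0$ and $b_t=s_t^2/n$. Primes refer to a second explanation.

**Lemma 4.** *Let $X$ be spread. For any two explanations there are numbers $0\le\nu_t\le9L'$, with $\sum_t\phi(\nu_t)\le C(q+mL)$, such that whenever $s_t,s_t'\le c_1n$,*
$$\|\Theta_t-\Theta'_t\|^2\le C_1(S+\nu_t+b_t+b_t'). \tag{3}$$

*Proof.* Let $B$ contain both row supports, and let $w,w'$ be the two residuals of task $t$. Set $\nu_t=\max(\nu_B(w),\nu_B(w'))$. The bounds on $\nu_t$ follow from (2).

Put $u=\Theta_t-\Theta_t'$ and $v=Xu$. At least $0.4n$ indices satisfy both $|w_i|\le2$ and $|v_i|\ge\|u\|/(2\sqrt n)$. Since $\psi$ is non-decreasing,
$$\sum_i\mathrm{sgn}(v_i)\{\psi(w_i+v_i)-\psi(w_i)\}\ge0.2\sqrt n\min(\sqrt n,\|u\|).$$
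We have $w'=w+v$ outside at most $s_t+s_t'$ coordinates. Hence
$$0.2\min(\sqrt n,\|u\|)\le\zeta_B(w)+\zeta_B(w')+6(s_t+s_t')/\sqrt n.$$
Squaring bounds $\min(n,\|u\|^2)$ by the right side of (3), for a universal $C_1$. That side is at most $C_1(10c_0+2c_1^2)n$. This is less than $n$ if $c_1$ is small and $c_0\le c_1^2$, so (3) follows. □

### 6.3 Proof of the theorem

*Proof of Theorem 2.* To each explanation attach the convex function
$$f_{\Theta,G}(\hat\Theta)=\sum_{t:\,s_t\le c_1n}\big(\|\hat\Theta_t-\Theta_t\|^2-12C_1b_t\big)_+.$$
We claim that if $X$ is spread, then some $\hat\Theta$ satisfies
$$f_{\Theta,G}(\hat\Theta)\le C(Sq+mL)\quad\text{for every explanation}. \tag{4}$$
The estimator is the solution of (4) of least norm, or zero if there is none. It is a semialgebraic function of $(X,Y)$, and hence measurable. On the event of Lemma 3, $(\Theta^*,G^*)$ is an explanation, so the claim implies the theorem.

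By Lemma 4, the columns $\Theta_t$ of explanations with $s_t\le c_1n$ all lie in one closed ball around zero. Restrict the columns of $\hat\Theta$ to this ball. By compactness, it suffices to prove (4) for finitely many explanations. By the minimax theorem, it then suffices to find, for each finitely supported law $\mu$ on explanations, a $\hat\Theta$ with $\mathbb E_\mu f_{\Theta,G}(\hat\Theta)\le C(Sq+mL)$.

Fix $\mu$ and $t$. Let $\beta_t$ be the smallest $\beta\ge1$ such that $\mu(b_t\le\beta)\ge1/\min(\beta,m)$, and put $\omega_t=\min(\beta_t,m)$. By minimality,
$$\mu(b_t<\beta_t)\le1/\omega_t\le\mu(b_t\le\beta_t). \tag{5}$$
Write $\mathbb E'$ for expectation over an independent second explanation drawn from $\mu$.

*If $\beta_t\le L'$,* take $\hat\Theta_t=\mathbb E'[\Theta'_t\mid b'_t\le\beta_t]$. The conditioning forces $s'_t\le c_1n$. We have $\omega_t\nu_t\le\phi(\nu_t)$ whenever $\nu_t>\omega_t$, so (5) gives
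$$\mathbb E'[\nu_t\mid b_t'\le\beta_t]\le\omega_t+\mathbb E'\phi(\nu_t).$$
By Jensen's inequality and (3), every explanation with $s_t\le c_1n$ satisfies
$$\|\hat\Theta_t-\Theta_t\|^2\le C_1\big(S+\mathbb E'\phi(\nu_t)+b_t+2\beta_t\big).$$
The $t$-th term of $f$ is therefore at most $C_1\big(S+\mathbb E'\phi(\nu_t)+2\beta_t\mathbf 1\{b_t<\beta_t\}\big)$.

*If $\beta_t>L'$,* take $\hat\Theta_t=\Theta_t'$ from an explanation in the support of $\mu$ with the smallest $s'_t$. (If this $s_t'$ exceeds $c_1n$, task $t$ contributes nothing and we take $\hat\Theta_t=0$.) Now (3) gives $\|\hat\Theta_t-\Theta_t\|^2\le C_1(10L'+2b_t)$. The $t$-th term of $f$ is therefore at most $10C_1L'\mathbf 1\{b_t<\beta_t\}$.

In both cases, (5) bounds the expectation of the $t$-th term by
$$C\big\{S+\mathbb E_\mu\mathbb E'\phi(\nu_t)+1+\min(\beta_t,L')/m\big\}. \tag{6}$$

Let $\bar s_t=\mathbb E_\mu s_t$, so that $\sum_t\bar s_t\le s$. By Markov's inequality and $m\ge2$, we have $\beta_t\le\max(2,4\bar s_t^2/n)$. At most $k$ tasks have $\bar s_t>\sqrt{nL}$. Over the remaining tasks,
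$$\sum_t\bar s_t^2/n\le\min\big(qL,\ s\sqrt{L/n}\big)=kL.$$
Hence $\sum_t\min(\beta_t,L')\le2q+5kL'$. Finally, $kL'/m\le mL+\sqrt q\log q\le mL+q$. Summing (6) over $t$ and using Lemma 4 proves the claim. □

## 7 Proof of Theorem 3

We first analyze one thresholding step, and then control the prices chosen by each estimator. Let $A^*$ be a set of size $S$ containing the row support of $\Theta^*$, and let $\xi_t=X^\top W_t$.

### 7.1 One thresholding step

Define $N(\xi,h)=\max_{|A|\le S}\sum_{j\in A}(\xi_j^2/8-h_j)\ge0$. For $|A|\le S$, the covariance of $\xi_{t,A}$ is at most $2I$. So for fixed $h$, bounding the maximum by a sum,
$$\mathbb Ee^{\|\xi_{t,A}\|^2/8}\le2^{|A|},\qquad\mathbb Ee^{N(\xi_t,h)}\le\exp\Big(2\sum_je^{-h_j}\Big). \tag{7}$$
If $t\in U$ and $\theta$ is $S$-sparse, Condition 3 gives
$$\theta+X^\top(Y_t-X\theta)=\Theta_t^*+\xi_t+r,\qquad\max_{|A|\le S}\|r_A\|^2\le\delta^2\|\theta-\Theta^*_t\|^2, \tag{8}$$
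$$\|\Theta^*_t\|\le2\|X^\top Y_t\|+2\|\xi_{t,A^*}\|. \tag{9}$$

**Lemma 5.** *Let $z=\theta^*+\xi+r$ with $\theta^*$ supported on $A^*$, and let $b=\max_{|A|\le S}\|r_A\|^2$. Let $h^*$ be $h$ with its entries on $A^*$ set to zero, and let $R=V(z,h^*)-V(z,h)$. Then*
$$\|D(z,h)-\theta^*\|^2\le2R+48N(\xi,h)+4\|\xi_{A^*}\|^2+10b.$$

*Proof.* Write $u=\xi+r$, $N=N(\xi,h)$ and $h(A)=\sum_{j\in A}h_j$. For every $|A|\le S$,
$$\|u_A\|^2\le16N+16h(A)+2b. \tag{10}$$
The selected set $A$ satisfies $\|z_A\|^2-32h(A)\ge\|z_{A^*}\|^2-R$. Since $z=u$ outside $A^*$, this and (10) give
$$\|z_{A^*\setminus A}\|^2\le R+16N+2b-16h(A).$$
The squared error is at most $\|u_A\|^2+2\|z_{A^*\setminus A}\|^2+2\|u_{A^*}\|^2$. Substituting the two bounds proves the lemma. □

### 7.2 Proof of part (a)

Put $m=\sqrt{1+k_0}$ and $d(h)=\#\{j:h_j<H\}$. Note that $\sum_he^{-3\ell d(h)}=(1+He^{-3\ell})^p\le e^S$. By (7), with probability at least $1-2e^{-6L}\ge1-e^{-5L}$,
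$$\sum_t\|\xi_{t,A^*}\|^2\le8Sq+48L,\qquad\sum_tN(\xi_t,h)\le6Sq+3\ell d(h)+7L, \tag{11}$$
simultaneously for all $h\in\{0,\dots,H\}^p$ with $\sum_je^{-h_j}\le3S$. We work on this event.

Consider one round. Let $\mathcal E$ be the squared error on $U$ at its start, let $h$ be the result of the local search, and let $A_t$ be the selected sets. We test local optimality against three moves.

*Raising $h_j<H$ by one.* This lowers $\sum_tV(Z_t,h)$ by at most $32n_j$, where $n_j=\#\{t:j\in A_t\}$. Hence $(1-e^{-1})qe^{-h_j}\le n_j+1/(32p)$. Since $\sum_jn_j\le Sq$ and $pe^{-H}\le S/e$, we get $\sum_je^{-h_j}\le3S$. So (11) applies to $h$.

*Resetting $h_j<H$ to $H$, for $j\notin A^*$.* This saves at least $\lambda$. A task with $j\in A_t$ loses at most $\min(Z_{jt}^2-32h_j,\,32H)$, because it can either drop $j$ or keep it. Other tasks lose nothing. Sum over all such $j$. A touched task contributes at most $32HS\le64L$, and an untouched task is controlled by (8) and (10). Thus
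$$(\lambda-1)(d(h)-S)\le64k_0L+16\sum_tN(\xi_t,h)+2\delta^2\mathcal E.$$
We have $\lambda-1-48\ell\ge\lambda/2=50m\ell$. With (11), this yields $\ell d(h)\le C(Sq+mL+\delta^2\mathcal E)$. By (11) again, $\sum_tN(\xi_t,h)$ obeys a bound of the same form.

*Lowering $h_j$ to zero, for $j\in A^*$.* By local optimality, this raises $\sum_tV(Z_t,h)$ by at most $\lambda+32q+1$.

For each task, the joint gain $R_t$ of Lemma 5 is at most the sum of these single gains. To see this, let $v_j=z_j^2-32h_j$, and let $\bar v$ be the positive part of the $S$-th largest $v_j$. Then $V(z,h)=S\bar v+\sum_j(v_j-\bar v)_+$. With $\bar v$ held fixed, the right side remains an upper bound on $V$ when the $v_j$ change. Hence
$$R_t\le\sum_{j\in A^*}\big\{(z_j^2-\bar v)_+-(v_j-\bar v)_+\big\}.$$
Lowering $h_j$ alone gains at least the $j$-th summand, by keeping $j$, adding it, or exchanging it for the worst selected feature. Therefore $\sum_tR_t\le S(\lambda+32q+1)\le C(Sq+mL)$.

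By Lemma 5, the squared error on $U$ after the round is at most $C(Sq+mL)+C\delta^2\mathcal E$. Choose $\delta$ so that $C\delta^2\le1/2$. By (9) and (11), the prescribed number of rounds reduces the contribution of the initial error to $C(Sq+L)$. □

### 7.3 Proof of part (b)

The weights always satisfy $0<\gamma^t_j\le1$ and $\sum_j\gamma_j^t\le3S$. For every task, touched or not, define
$$\Lambda_t=\sum_{j\in A^*}\log\frac{2\gamma_j^{t+1}}{\gamma_j^t}\ge0,\qquad\Gamma_t=\sum_j\gamma_j^te^{\xi_{jt}^2/8},\qquad F_t=1+\Gamma_t+N(\xi_t,h^t)+\|\xi_{t,A^*}\|^2.$$
By telescoping, $\sum_t\Lambda_t\le Sq\log2+L$. The weights $\gamma^t$ depend only on $Y_1,\dots,Y_{t-1}$, so they are independent of $\xi_t$. Hence (7) gives $\mathbb EF_t\le CS$. It now suffices to show that, for $t\in U$,
$$\mathcal E_t:=\|\hat\Theta_t-\Theta_t^*\|^2\le C(\Lambda_t+F_t). \tag{12}$$

Put $\Omega=\sum_{j\in A^*}\min\big((\Theta^*_{jt})^2,h_j^t\big)$. When the prices on $A^*$ are restored from zero, each selected feature can be either dropped or kept. So in Lemma 5,
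$$R\le\sum_{j\in A^*}\min(z_j^2,32h^t_j)\le32\Omega+4\|\xi_{t,A^*}\|^2+4b.$$
By (8), one iteration turns a squared error $x$ into at most $C(\Omega+F_t)+18\delta^2x$. With (9), this gives $\mathcal E_t\le C(\Omega+F_t)$.

Now consider the vector $z$ of Step 2, for which (8) gives $b\le\delta^2\mathcal E_t$. If $j$ is outside $A^*$ and is not among the $S$ largest coordinates of $|r|$, then $z_j^2/16\le\xi_{jt}^2/8+b/(8S)$. So for any value of $\eta$,
$$\sum_j\tilde\gamma_j\le2S+e^{b/(8S)-\eta}\,\Gamma_t.$$
The chosen $\eta$ therefore satisfies $S\eta\le b/8+\Gamma_t$. Moreover,
$$\min(z_j^2/16,\,h_j^t)\le\eta+\log(\tilde\gamma_j/\gamma_j^t)\le\eta+\log(2\gamma_j^{t+1}/\gamma_j^t).$$
It follows that
$$\Omega\le32\sum_{j\in A^*}\min(z_j^2/16,h_j^t)+4\|\xi_{t,A^*}\|^2+4b\le32\Lambda_t+32F_t+8\delta^2\mathcal E_t.$$
Substitute this into $\mathcal E_t\le C(\Omega+F_t)$. For small $\delta$, the last term is absorbed, which proves (12). □
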